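# Graphs of Singularity Degree at Most Two and the Convergence Order of the Prediction-Correction Hybrid Steepest-Descent Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the graphs whose positive semidefinite completion problems all have singularity degree at most two, answering a question of Tanigawa. They are the graphs that exclude sixteen explicit induced minors. Equivalently, they arise from the octahedron and from thickened series-parallel graphs by adding universal vertices and taking clique sums. We apply this to the prediction-correction and relaxed hybrid steepest-descent method (PRH method) for nearest correlation matrices, with slowly decreasing steps $\lambda_k$. Suppose that the fixed entries form such a graph and that some feasible matrix meets the other bounds strictly. Then the distance of the iterates to the feasible set is $O(\lambda_k^{1/7})$. For patterns with an isolated vertex, this order is attained on every nonchordal graph of the class, and on every graph outside the class there are data for which the distance is not $o(\lambda_k^{1/11})$.

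## 1. Introduction

Given a closed convex set $K$ in a real Hilbert space and a strongly monotone Lipschitz operator $F$, the variational inequality $\mathrm{VI}(F,K)$ asks for $x^*\in K$ with
$$\langle F(x^*),x-x^*\rangle\ge0\qquad\forall x\in K.$$
Yamada's hybrid steepest-descent method [2] replaces the projection $P_K$ by a nonexpansive map whose fixed point set is $K$. Weaker conditions and multistep versions followed [3, 4], including the PRH method [5]. Xu [1] proved strong convergence of the PRH method under new conditions and compared parameter choices numerically on
$$\min\{\tfrac12\|X-C\|_F^2: X\in K\},\qquad K=S^n_+\cap\mathfrak B.\tag{1}$$
Here $\mathfrak B=\{X=X^T:H_L\le X\le H_U\}$ is an entrywise box that fixes the diagonal at $1$. We take $C$ symmetric, since its skew part does not affect the solution $X^*$.

We ask how the speed of the method depends on which entries are fixed. The *pattern* of the box is the graph of pairs $i\ne j$ with $(H_L)_{ij}=(H_U)_{ij}$. The box is *regular* if some matrix in $K$ satisfies the bounds on all nonfixed entries strictly. The test boxes of [1] are regular and have edgeless patterns.

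Barros et al. [6] derived rates for Halpern's iteration from Hölder error bounds. For semidefinite constraints, Sturm [7] obtained such a bound from the *singularity degree*, the number of steps needed in facial reduction [8]. Let $\operatorname{sd}(G)$ be its largest value over all data with pattern $G$. Drusvyatskiy, Pataki, and Wolkowicz [9] showed that $\operatorname{sd}(G)\le1$ for chordal graphs. Tanigawa [10] proved the converse. He also showed that $\operatorname{sd}(G)\le2$ for clique sums of chordal and $K_4$-minor-free graphs, and that $\operatorname{sd}$ is unbounded at treewidth three. He left open the characterization of graphs with $\operatorname{sd}(G)\le2$ [10, Section 9].

Theorem 8 solves this problem. Theorem 13 shows that, for regular boxes whose pattern has an isolated vertex, the same class determines when the PRH method has feasibility order $1/7$ for all data.

Section 2 collects definitions and lemmas. Sections 3 and 4 prove the two theorems. Section 5 constructs the examples behind the lower bounds, and Section 6 concludes.

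## 2. Preliminaries

A *hole* is an induced cycle of length at least four. A *wheel* is a hole together with a vertex adjacent to all of it. An *induced minor* is obtained by deleting vertices and contracting edges. A *clique sum* glues two graphs along a possibly empty clique and deletes no edges. We write $\vee$ for the join and $\mathsf O=K_{2,2,2}$ for the octahedron.

**Definition 1.** Take a loopless $K_4$-minor-free multigraph $B$. Replace some of its edges $ab$ by new connected chordal graphs, each with at least two vertices, all joined to both $a$ and $b$. The resulting simple graph is a *thickened series-parallel graph*. A graph is *basic* if it equals $K_t\vee H$, where $t\ge0$ and $H$ is $\mathsf O$ or a thickened series-parallel graph.

**Definition 2.** The family $\mathcal F$ consists of the following sixteen graphs.

- **(F1)** $K_4$ with two edges each subdivided once (two graphs).
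- **(F2)** A $5$-cycle and a vertex adjacent to exactly four of its vertices.
- **(F3)** A hole $v_1v_2v_3v_4$ and adjacent vertices $h_1,h_2$, where $h_1v_1,h_2v_2$ are edges, $h_1v_2,h_2v_1$ are not, and each of $v_3,v_4$ has a neighbor in $\{h_1,h_2\}$ (six graphs).
- **(F4)** $\overline{K_2}\vee J$, where $J$ has five vertices, a hole, and no universal vertex (six graphs).
- **(F5)** $K_{2,2,2,2}$.

Let $G$ have vertex set $V$, and fix a correlation matrix indexed by $V$. A *completion* is a positive semidefinite matrix that agrees with it on the diagonal and on the edges. Identify vertices with the unit vectors of $\mathbb R^V$, and write $uv=(uv^T+vu^T)/2$ and $u^2=uu$. The space $\mathcal E$ of *stresses* is spanned by the $i^2$ for vertices $i$ and the $ij$ for edges $ij$. For vectors $(p_i)_{i\in V}$ put $p(u)=\sum u_ip_i$.

Let $X$ lie in the relative interior of the set of completions, and put $U=\ker X$. Every completion annihilates $U$. The singularity degree of the instance is the least $d$ for which there are stresses $\Omega_1,\dots,\Omega_d$ orthogonal to $X$ and subspaces
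$$\mathbb R^V=W_0\supseteq\dots\supseteq W_d=U^\perp$$
such that the quadratic form $\Omega_j$, restricted to $W_{j-1}$, is positive semidefinite with kernel $W_j$. The maximum over all instances is $\operatorname{sd}(G)$.

**Lemma 3** (see [10, Lemmas 4.1, 4.3, Theorem 4.5]). *The parameter $\operatorname{sd}$ does not increase on passing to an induced subgraph. On a clique sum it is at most the maximum over the summands. It is at most one exactly for chordal graphs.*

**Lemma 4.** *A partial matrix on a chordal graph that is positive semidefinite on each clique has a completion whose kernel is spanned by the kernels of the clique blocks.*

Existence is due to Grone et al. [11]. For the kernel statement, glue Gram vectors along a clique tree, placing the components orthogonal to each separator in mutually orthogonal spaces. In particular, for every chordal supergraph of $G$, the space $U$ is spanned by its members supported on cliques of that supergraph.

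**Lemma 5.** *Let $\mathfrak B$ be regular with pattern $G$, and let $m\ge2^{\operatorname{sd}(G)}$. On each bounded set of symmetric matrices there is a constant $M$ such that*
$$\operatorname{dist}(Z,K)\le M\big(\operatorname{dist}(Z,\mathfrak B)+\operatorname{dist}(Z,S^n_+)\big)^{1/m}.$$

*Proof.* Sturm's theorem [7] gives this estimate for the distance to the set of completions. The nearest completion violates the remaining bounds by an amount of at most the same order. Mixing it with a matrix of $K$ that meets those bounds strictly, with a weight of that order, gives a point of $K$. ∎

**Definition 6.** A *witness of order $m$* for $G$ consists of nonzero vectors $p_i^\delta=p_i^0+O(\delta)$, defined for small $\delta\ge0$, a unit vector $e$, and $u\in\mathbb R^V$ such that:

1. the diagonal and edge inner products of $p^\delta$ differ from those of $p^0$ by $O(\delta^m)$;
2. $q(u)=0$ whenever $q$ has the same diagonal and edge inner products as $p^0$;
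3. $\langle e,p^\delta(u)\rangle\ge c\delta$ for some $c>0$.

**Lemma 7.** *The graphs $K_2$ and $C_4$ have witnesses of orders $2$ and $4$, and every member of $\mathcal F$ has one of order $6$. If an induced minor of $G$ has a witness of order $m$, then so does $G$, and $2^{\operatorname{sd}(G)}\ge m$.*

*Proof.* The witnesses are constructed in Section 5. To lift one from an induced minor, give all vertices of a contracted set the same vector, and give deleted vertices new orthonormal vectors. Each contracted set is connected, so its vectors coincide in every completion.

Now rescale so that the $p_i^0$ are unit vectors. Add an isolated vertex $0$ with vector $e$, which does not change $\operatorname{sd}$, and let $Y_\delta$ be the Gram matrix. Let $\mathfrak B$ fix the diagonal and edge entries of $Y_0$ and confine the other entries to $[-2,2]$. This box is regular, and
$$\operatorname{dist}(Y_\delta,\mathfrak B)=O(\delta^m),\qquad (Y_\delta u)_0\ge c\delta,\qquad (Zu)_0=0\quad\forall Z\in K.\tag{2}$$
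Lemma 5 therefore gives $2^{\operatorname{sd}(G)}\ge m$. ∎

## 3. Characterization Theorem

**Theorem 8.** *For a finite simple graph $G$, the following are equivalent:*

(a) $\operatorname{sd}(G)\le2$;

(b) *$G$ is obtained from basic graphs by clique sums;*

(c) *no member of $\mathcal F$ is an induced minor of $G$.*

Lemma 7 gives (a)⇒(c). Proposition 9 and Lemma 3 give (b)⇒(a). Call a connected graph without a clique cutset an *atom*. Every graph is a clique sum of induced atoms, so Proposition 10 gives (c)⇒(b).

**Proposition 9.** *Every basic graph has singularity degree at most two.*

*Proof.* Keep $X$ and $U$ as above, and let $p$ be Gram vectors of $X$. Let $\Sigma$ be the cone of positive semidefinite matrices with range in $U$. Choose $\Omega_1\in\mathcal E\cap\Sigma$ with the largest range, and call that range $U_1$. It contains every member of $U$ supported on a clique. Put
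$$\mathcal I=\operatorname{span}\{uv:u\in U_1,\ v\in\mathbb R^V\},\qquad \mathcal P=\mathcal E+\mathcal I-\Sigma,\qquad \Lambda=\mathcal P\cap(-\mathcal P).$$
It suffices to find a stress $\Omega_2$ that is congruent modulo $\mathcal I$ to a member of $\Sigma$ with range $U$. By summation, such a stress exists if
$$U\text{ is spanned by vectors }u\text{ with }u^2\in\mathcal P.\tag{3}$$

*Step 1. Universal vertices.* Suppose $h$ is universal and $\operatorname{sd}(G-h)\le2$. For $i\ne h$ put $i'=i-X_{ih}h$, and let $Z=\{i:p(i')=0\}$. After normalization, the other $p(i')$ define an instance on $G-h-Z$ whose completions correspond to those of $G$. By Lemma 3, two stresses suffice for it. Written in the variables $i'$, they are stresses of $G$. Adding $\sum_{i\in Z}i'^2$ to the first gives the required pair.

*Step 2. The octahedron.* Suppose no $\Omega_2$ exists. Then $U\ne0$, and hence $U_1\neq0$ by the theorem of the alternative. Separate $\mathcal E+\mathcal I$ from the relative interior of $\Sigma$. This gives a symmetric $D$, supported on the three disjoint nonedges, such that $DU_1=0$ and the form $D$ is positive semidefinite and nonzero on $U$.

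If $D$ uses at least two nonedges, then $U_1$ is supported on the remaining nonadjacent pair. Thus $\Omega_1$ is diagonal, which contradicts $\langle\Omega_1,X\rangle=0$.

If $D$ uses only the nonedge $aa'$, then $u_au_{a'}$ is a nonzero semidefinite form on $U$. So $u_a$ and $u_{a'}$ are proportional nonzero functionals on $U$. Every $u\in U$ with $u^TDu=0$ therefore has $Du=0$. For small $\varepsilon>0$, the matrix $X+\varepsilon D$ is then a completion of larger rank, which is impossible.

*Step 3. Thickened edges act as intervals.* Let $G$ be obtained from $B$ as in Definition 1. For an edge $e=ab$ of $B$, let $I_e$ be the set of values of the $ab$ entry compatible with the data on $e$ or on its replacement. We claim that
$$X_{ab}=\max I_e\Rightarrow ab\in\mathcal P,\qquad X_{ab}=\min I_e\Rightarrow-ab\in\mathcal P,\qquad I_e=\{\pm1\}\Rightarrow a\mp b\in U_1.\tag{4}$$
Here and below, $\{\pm1\}$ means one of the two singletons. The claim is clear for an unreplaced edge.

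For a replaced edge, let $Q$ be a maximal clique of the inserted graph. Choose $a_Q,b_Q\in\mathbb R^Q$ so that $p(a_Q),p(b_Q)$ are the projections of $p_a,p_b$ onto $\operatorname{span}p(Q)$. Put
$$a'=a-a_Q,\quad b'=b-b_Q,\quad \mu=\|p(a')\|,\quad \nu=\|p(b')\|.$$
The block on $Q\cup\{a,b\}$ allows the interval $I_Q\subseteq[-1,1]$ with center $\langle p(a_Q),p(b_Q)\rangle$ and radius $\mu\nu$. By Lemma 4, $I_e=\bigcap_QI_Q$. Moreover, $a'^2$, $b'^2$, and $a'b'-ab$ are stresses.

If $\mu\nu=0$, then $a'$ or $b'$ lies in $U_1$, so $ab\in\Lambda$. If $\mu\nu>0$ and $X_{ab}$ is the upper or lower endpoint of $I_Q$, then, respectively,
$$w_Q=\nu a'\mp\mu b'\in U,\qquad w_Q^2\pm2\mu\nu\,ab\in\mathcal E.\tag{5}$$
This proves the first two implications. If $I_e=\{\pm1\}$, then some $I_Q=\{\pm1\}$. Since $p_a=\pm p_b$, both $\mu$ and $\nu$ vanish. Thus $a'$, $b'$, and $a_Q\mp b_Q$ lie in $U_1$, which proves the third.

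Making $V(B)$ a clique makes $G$ chordal. By Lemma 4, $U$ is spanned by $U_1$, the vectors $w_Q$, and $U_B=U\cap\mathbb R^{V(B)}$. In view of (5), property (3) follows from two assertions:

(i) $ab\in\Lambda$ whenever $X_{ab}$ is an endpoint of $I_e$;

(ii) $U_B$ is spanned by vectors whose squares lie in $\mathcal P$.

*Step 4. Removing degenerate edges.* The restrictions of completions to $V(B)$ are exactly the correlation matrices that obey the intervals $I_e$. The restriction of $X$ is in the relative interior of this set.

If $I_{ab}=\{\pm1\}$, then (4) lets us substitute $b=\pm a$ modulo $\mathcal I$. This contracts the edge and, for the minus sign, negates the intervals at $b$. Resulting loops satisfy (i) and can be discarded. We may thus assume that no interval is $\{\pm1\}$. If one vertex remains, we are done.

Otherwise merge parallel edges by intersecting their intervals. An intersection of finitely many closed subintervals of $[-1,1]$ is $\{\pm1\}$ only if one of them is, so no such interval appears. Add edges with interval $[-1,1]$ until $B$ is a $2$-tree, which is possible because $B$ has no $K_4$ minor.

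Now $|X_{ab}|<1$ on every edge. Indeed, eliminate vertices of degree two until only $ab$ remains. The two intervals at an eliminated vertex meet $(-1,1)$, so they allow an interval of positive length on the opposite edge. Intersecting with it never creates $\{\pm1\}$. Hence the feasible range of the $ab$ entry is not $\{\pm1\}$, and its relative interior lies in $(-1,1)$.

*Step 5. Linear programming in the angles.* We use the angle description of Laurent [12], which also underlies Tanigawa's treatment of inequality constraints [13]. A $3\times3$ matrix with unit diagonal and off-diagonal entries $\cos\theta_1,\cos\theta_2,\cos\theta_3$, where $\theta_i\in[0,\pi]$, is positive semidefinite exactly when the angles satisfy the three triangle inequalities and $\sum\theta_i\le2\pi$. It is singular exactly when one of these four inequalities is tight [14]. By Lemma 4, these inequalities and the intervals describe the polytope $\Theta$ of feasible edge angles.

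Every inequality tight at $X$ is tight throughout $\Theta$. For an interval bound, this holds because $X$ is a relative interior point. A triangle singular at $X$ is singular in every completion, so one of its four inequalities is tight on all of the convex set $\Theta$. Only one is tight at $X$, since all angles lie in $(0,\pi)$.

By Farkas' lemma, a combination of the gradients of all tight inequalities, with strictly positive coefficients, vanishes. The same holds for the gradients with respect to the entries $X_{ab}$. For a singular triangle $t$ with kernel vector $u_t$, the set of $3\times3$ correlation matrices has smooth boundary at its block. So the corresponding gradient is a positive multiple of that of the supporting function $Z\mapsto\langle u_t^2,Z\rangle$. Consequently
$$\sum_tc_tu_t^2+\sum_{X_{ab}=\min I_{ab}}c_{ab}\,ab-\sum_{X_{ab}=\max I_{ab}}c'_{ab}\,ab$$
is diagonal for some positive coefficients. The sum belongs to $\Lambda$, and each signed term belongs to $-\mathcal P$ by (4) and the definition of $\mathcal P$. Hence every term belongs to $\Lambda$. This proves (i). It also proves (ii), since by Lemma 4 the $u_t$ and the contracted relations span $U_B$. ∎

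**Proposition 10.** *An atom $G$ with no induced minor in $\mathcal F$ is basic.*

*Proof.* We use induction on the number of vertices. Let $N(Z)$ be the set of vertices outside $Z$ with a neighbor in $Z$. We say that $Z$ *dominates* each subset of $N(Z)$. A vertex is *complete* to a set if it is adjacent to all its members. We repeatedly use this fact:

(∗) If a vertex set $S$ of an atom is not a clique, every component left after deleting $S$ has two nonadjacent neighbors in $S$.

*Step 1. Local properties.* The following hold in every induced minor of $G$. In (P1)–(P3), $\Gamma$ is a hole and $Z,Z_1,Z_2$ are connected sets disjoint from it.

**(P1)** *If $Z$ has at least three neighbors on $\Gamma$, they are three consecutive vertices or all of $\Gamma$.*

Otherwise, contracting $Z$ and arcs of $\Gamma$ gives (F1) if there are three neighbors, and (F2) if there are more.

**(P2)** *If $Z_1,Z_2$ are disjoint and adjacent and their union dominates $\Gamma$, then each edge of $\Gamma$ has both ends in $N(Z_1)$ or both in $N(Z_2)$.*

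Otherwise contraction gives (F3).

**(P3)** *If $Z$ is a minimal connected set dominating $\Gamma$ and $|Z|\ge2$, then $\Gamma=avbv'$ has length four, and some $x,y\in Z$ have neighborhoods $\{a,v,b\}$ and $\{a,v',b\}$ on $\Gamma$.*

Take two vertices $x,y$ that are not cut vertices of $Z$. Some $v\in\Gamma$ lies outside $N(Z-x)$. By (P2), $x$ is adjacent to both neighbors on $\Gamma$ of any such $v$. By (P1), $x$ has exactly three neighbors on $\Gamma$, and $v$ is unique. Thus $Z-x$ has $|\Gamma|-1$ neighbors on $\Gamma$, and (P1) gives $|\Gamma|=4$. The same argument for $y$ gives the fourth vertex $v'$.

**(P4)** *Let $asbs'$ be a hole, and let $Z$ be a connected set disjoint from it with $s,s'\in N(Z)$ and $b\notin N(Z)$. Then every other common neighbor $y$ of $a,b$ is adjacent to $s$ and $s'$.*

Contract $Z$ to $x$, and suppose $y\not\sim s'$. If $y$ is adjacent to $s$ or $x$, then $\{s\},\{x\}$ violate (P2) on the hole $aybs'$. Otherwise, either $x\not\sim a$ and we have (F1), or $x\sim a$ and $\{a\},\{y\}$ violate (P2) on $bsxs'$.

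**(P5)** *Let $h,y$ be distinct nonadjacent vertices outside an induced path of length at least three. If $h$ is complete to the path and $y$ is adjacent to both ends, then $y$ is complete to it.*

Otherwise, after passing to a subpath or reversing the path, we may assume that $y$ misses its second vertex. Contract the other interior vertices to get $ax_1x_2b$ with $y\not\sim x_1$. If $y\not\sim x_2$, we have (F2). If $y\sim x_2$, then $\{x_1\},\{x_2\}$ violate (P2) on $hayb$.

*Step 2. If $\mathsf O$ is an induced minor of $G$, it is an induced subgraph. If some wheel is an induced minor, some wheel is an induced subgraph.* It suffices to undo the contraction of one edge $xy$.

For $\mathsf O$, the pair $x,y$ dominates a $4$-hole and misses the opposite vertex $c$. If neither is complete to the hole, (P3) makes $a,b$ complete to the hole $vxyv'c$. This is (F4).

For a wheel, suppose first that $xy$ forms the hub. By (P3), either $x$ or $y$ is a hub, or $x$ is complete to the hole $avby$. Suppose next that $xy$ forms a rim vertex. If one of the two, say $x$, is adjacent to both rim neighbors, the hole through $x$ is dominated by the hub $h$ or by the adjacent pair $h,y$, and the preceding argument applies. Otherwise the rim lifts to a longer hole, to which $h$ is complete by (P1).

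*Step 3. The octahedral case.* Suppose $G$ contains an induced $\mathsf O$. The set $W$ of vertices complete to it is a clique, by (F5).

If there are further vertices, (∗) gives a minimal connected set $Y$ outside $\mathsf O\cup W$ that dominates a nonadjacent pair of $\mathsf O$. By (F4), $Y$ dominates the remaining $4$-hole, so $|Y|\ge2$. By (P3), a single vertex of $Y$ has two nonadjacent neighbors on that hole, contrary to minimality. Hence $G=W\vee\mathsf O$ is basic.

From now on, $\mathsf O$ is not an induced minor of $G$.

*Step 4. Two reductions.* Complete graphs are basic. Deleting a universal vertex from a noncomplete atom leaves an atom. So we may assume that $G$ has no universal vertex.

A *lens* is a connected set $L$ with $|L|\ge2$ such that $N(L)$ consists of two nonadjacent vertices $a,b$, both complete to $L$. A lens is chordal, since $\mathsf O$ is excluded. If $V=L\cup\{a,b\}$, then $G$ is basic.

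Otherwise contract $L$ to $v$. Every other component of $G-\{a,b\}$ is adjacent to both $a$ and $b$. So no clique containing $v$ is a cutset, and the contracted graph is an atom. It is basic by induction. It has no universal vertex and is not $\mathsf O$, so it is thickened series-parallel. Since $v$ lies in no triangle, it is a vertex of $B$ incident only with unreplaced edges. Suppress $v$ and replace the new edge by $L$. This shows that $G$ is basic.

We may therefore assume that $G$ has no lens.

*Step 5. $G$ contains no induced wheel.* Suppose it does. A *universal pair* consists of two nonadjacent vertices adjacent to all others. Let $H$ be maximal among induced atoms that contain a wheel and have a universal vertex or a universal pair. By Step 4, $H\ne G$.

An *ear* is a minimal connected set $Y$ outside $H$ with two nonadjacent neighbors in $H$. For any such neighbors $a,b$, the ear is the interior of an induced $a$–$b$ path. The graph $H\cup Y$ is an atom: deleting a clique leaves $H$ connected, and cannot cut off a subpath of $Y$, whose two neighbors on the path are nonadjacent.

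*Claim A. Every ear $Y$ dominates a universal pair of $H$.*

Suppose first that $H$ has no universal vertex, and let $a,b$ be a universal pair. If $b\notin N(Y)$, then $Y$ has nonadjacent neighbors $s,s'$ in $H-\{a,b\}$. By (P4), the remaining vertices of $H$ are complete to $asbs'$. They form a nonempty clique, since $H$ contains a wheel but no $\mathsf O$. So they are universal, a contradiction. The case $a\notin N(Y)$ is symmetric.

Now let $h$ be universal in $H$, so that $A=H-h$ is a noncomplete atom. By maximality, some $y\in Y$ is not adjacent to $h$. Contract the parts of the ear on either side of $y$ into the two ends of its path. Each part has a clique as its neighborhood in $H$, so $H$ is unchanged.

Let $S$ be the resulting neighborhood of $y$ in $A$. It lies in $N(Y)$ and is not a clique. Also $S\ne A$, since $A$ has a hole and $\mathsf O$ is excluded. By (∗), some nonadjacent $a,b\in S$ are joined by an induced path through $A-S$. By (P5), that path is $azb$ for a single vertex $z$.

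There is no induced $a$–$b$ path of length at least three in $A$. Indeed, (P5) would make first $y$ and then $z$ complete to it. If $x$ is its second vertex, $\{x\},\{z\}$ would then violate (P2) on $hayb$.

Suppose that deleting $a,b$ and their common neighbors from $A$ leaves a component $Z$. By the preceding paragraph, $Z$ is not adjacent to both $a$ and $b$. By (∗), it is adjacent to two nonadjacent common neighbors $s,s'$. By (P4), so is $y$, and $\{a,b,s,s',h,y\}$ induces $\mathsf O$. Hence there is no such $Z$, and $a,b$ is a universal pair. This proves Claim A.

By Claim A and the maximality of $H$, no ear is a single vertex. Thus the neighbors in $H$ of any outside vertex form a clique.

*Claim B. For each component $Z$ of $G-H$, the set $N(Z)$ is a universal pair of $H$.*

Take an ear $Y\subseteq Z$ and a universal pair $a,b\in N(Y)$. The cutset $A_0=H-\{a,b\}$ of $H$ is not a clique. The set $N(Y)\cap A_0$ is a clique, for otherwise $Y$ dominates a $4$-hole and (P3) gives a one-vertex ear.

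For each $s\in A_0\setminus N(Y)$, the cycle $\Gamma_s=aYbs$ is a hole of length at least five. By (P1), any $v\in N(Y)\cap A_0$ is complete to every $\Gamma_s$. It would then be universal in $H\cup Y$, contrary to maximality. So $N(Y)\cap A_0=\emptyset$.

If $Z$ has a neighbor in $A_0$, take a shortest path $P$ in $Z-Y$ from a neighbor of $Y$ to a vertex with a neighbor $v\in A_0$. Only the last vertex of $P$ has neighbors in $A_0$, so some $s\in A_0$ lies outside $N(P)$. By (P1), $P\cup\{v\}$ dominates $\Gamma_s$. By (P3), it contains a vertex complete to $\Gamma_s$. But $v$ misses $Y$, and $P$ misses $s$. This proves Claim B.

Two components attached to different universal pairs would contract to (F1). So all are attached to the same pair $a,b$. Since $H$ contains a triangle, some component of $H-\{a,b\}$ has an edge. That component is a lens, a contradiction.

*Step 6. No connected set outside a hole has three neighbors on it.* By Steps 2 and 5, no connected set dominates a hole. By (P1), a counterexample therefore gives a hole $\Gamma$ and a component $Z$ of $G-\Gamma$ whose neighbors are three consecutive vertices $a,v,b$. Put $R=\Gamma-\{a,v,b\}$, and let $L$ be the component of $G-\{a,b\}$ containing $Z\cup\{v\}$.

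Take an induced $a$–$b$ path $P$ through $Z$. If $L$ met $R$, the component of $G-(P\cup R)$ containing $v$ would have at least four neighbors on the hole $P\cup R$. Thus $L$ misses $R$.

Every induced $a$–$b$ path $P'$ through $L$ has length two. Otherwise $v\notin P'$, and the component of $L-P'$ containing $v$ violates (P1) on $P'\cup R$.

Delete from $L$ the common neighbors of $a,b$. A remaining component cannot be adjacent to both $a$ and $b$, so by (∗) it is adjacent to two nonadjacent common neighbors in $L$. Contracting $R$ to a vertex $y$ then contradicts (P4). Hence $L$ is a lens, a contradiction.

*Step 7. $G$ has no $K_4$ minor.* This last step is close to the structure theory in [15]. A subdivision of $K_4$ gives a cycle and a disjoint connected set with at least three neighbors on it. Choose such a cycle shortest.

A chord would split it into two arcs. If all the neighbors lie in one closed arc, the cycle can be shortened. Otherwise it can be shortened by absorbing one open arc into the connected set. So the cycle is induced, and by Step 6 it is a triangle.

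Extend the triangle to a maximal clique $Q$. Since $G$ is a noncomplete atom, $G-Q$ is connected and dominates $Q$. A minimal connected subset $Z$ of $G-Q$ dominating $Q$ has at least two vertices. Take two of them, $x$ and $y$, that are not cut vertices of $Z$. There are $q,q'\in Q$ whose only neighbors in $Z$ are $x$ and $y$, respectively.

An induced $x$–$y$ path in $Z$ forms a hole with $q,q'$. The component outside this hole that contains a third vertex of $Q$ is adjacent to $q$, to $q'$, and to the path. This contradicts Step 6. Thus $G$ is $K_4$-minor-free, and hence basic. ∎

## 4. Convergence Theorem

For problem (1), let $F(Z)=Z-C$ and $T=P_{S^n_+}P_{\mathfrak B}$. Write
$$T^sZ=TZ-sF(TZ)=(1-s)TZ+sC.$$
We absorb the three fixed multipliers of [1] into the step sizes.

**Algorithm 11** (PRH method [1, 5]). From any symmetric $X_0$, compute
$$\begin{aligned}
\bar X_k&=\gamma_kX_k+(1-\gamma_k)T^{\lambda''_k}X_k,&\tilde X_k&=\beta_kX_k+(1-\beta_k)T^{\lambda'_k}\bar X_k,\\
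\hat X_k&=\theta_k\bar X_k+(1-\theta_k)\tilde X_k,& X_{k+1}&=\alpha_k\bar X_k+(1-\alpha_k)T^{\lambda_k}\hat X_k.
\end{aligned}$$

**Condition 12.** All parameters lie in $[0,1]$, and
$$\sup_k\alpha_k<1,\qquad 0<\lambda_k\downarrow0,\qquad \lambda_{k+1}^{-1}-\lambda_k^{-1}\to0,\qquad \lambda'_k,\lambda_k''=O(\lambda_k).$$

Both parameter choices tested in [1] satisfy this from some index on. The steps $\lambda_k=(k+1)^{-s}$ with $0<s<1$ are also allowed.

**Theorem 13.** *Assume Condition 12, and put $d_k=\operatorname{dist}(X_k,K)$.*

1. *If the box is regular and its pattern satisfies the conditions of Theorem 8, then $d_k=O(\lambda_k^{1/7})$ and $\|X_k-X^*\|=O(\lambda_k^{1/14})$. For chordal patterns, the exponents improve to $1/3$ and $1/6$.*
2. *Let $G$ have an isolated vertex and at least one edge. Put $q=1/3$ if $G$ is chordal, $q=1/7$ if $G$ is nonchordal and satisfies the conditions of Theorem 8, and $q=1/11$ otherwise. There are a regular box with pattern $G$ and a matrix $C$ such that every run satisfies $\limsup_k d_k/\lambda_k^q>0$.*

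*Proof.* Steps 1 and 2 adapt the Halpern estimates of [6] to the PRH method. The letters $c,M$ denote positive constants that may change. All iterates are bounded, because $\|T^sZ-X^*\|\le\max\{\|Z-X^*\|,\|C-X^*\|\}$.

Put $D(Z)=\operatorname{dist}(Z,K)$ and $r(Z)^2=\|Z-P_{\mathfrak B}Z\|^2+\|P_{\mathfrak B}Z-TZ\|^2$. For $Y\succeq0$ and $\varepsilon=\operatorname{dist}(Y,\mathfrak B)$, the two projection inequalities give
$$\|TZ-Y\|^2\le\|Z-Y\|^2-r(Z)^2+2\varepsilon r(Z)\le\|Z-Y\|^2+\varepsilon^2.\tag{6}$$

*Step 1. Feasibility.* Take $m=4$, or $m=2$ in the chordal case, and put $q=1/(2m-1)$. Lemma 5 and (6) with $Y=P_KZ$ give
$$D(TZ)\le D(Z)-cD(Z)^{2m-1}.$$
Decrease $c$ so that the right side increases with $D(Z)$ on the relevant bounded range. The function $D$ is convex, and $D(T^sZ)\le D(TZ)+Ms$. So all three predictors have distance at most $d_k+M\lambda_k$ from $K$, and
$$d_{k+1}\le d_k-cd_k^{2m-1}+M\lambda_k.$$
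Fix these constants, choose $A$ with $cA^{2m-1}\ge M+2$, and put $g_k=d_k-A\lambda_k^q$. Condition 12 gives $\lambda_k^q-\lambda_{k+1}^q=o(\lambda_k)$ and $\sum\lambda_k=\infty$.

For large $k$, if $g_k\ge0$ then $g_{k+1}\le g_k-\lambda_k$, and otherwise $g_{k+1}\le(M+1)\lambda_k$. Hence $g_k<0$ for some large $k$, and from then on $g_k\le(M+2)\lambda_k$ by induction. Thus $d_k=O(\lambda_k^q)$.

*Step 2. Distance to the solution.* The variational inequality gives $\langle TZ-X^*,C-X^*\rangle\le MD(Z)$. Hence
$$\|T^sZ-X^*\|^2\le(1-s)\|Z-X^*\|^2+Ms(D(Z)+s).$$
By convexity of the squared norm,
$$\|X_{k+1}-X^*\|^2\le(1-c\lambda_k)\|X_k-X^*\|^2+M\lambda_k(d_k+\lambda_k).$$
Since $(\lambda_{k+1}/\lambda_k)^q=1-o(\lambda_k)$, induction shows, for any pattern and any $0<q\le1$, that
$$d_k=O(\lambda_k^q)\ \Longrightarrow\ \|X_k-X^*\|^2=O(\lambda_k^q).\tag{7}$$
This proves part 1.

*Step 3. Lower bounds.* Let $0$ be an isolated vertex. By Lemma 7 and Theorem 8, $G-0$ has a witness of order $m\in\{2,4,6\}$, where $q=1/(2m-1)$. Take $Y_\delta$ and the box from (2). Let $E$ be the symmetric matrix with $\langle E,Z\rangle=(Zu)_0$ for symmetric $Z$, and put $C=Y_0+E$. Since $E$ is orthogonal to $K$, we have $X^*=Y_0$. For small $\delta$,
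$$\|Y_\delta-X^*\|=O(\delta),\qquad\|Y_\delta-C\|^2\le\|X^*-C\|^2-c\delta.$$

Suppose $d_k=o(\lambda_k^q)$. For $Z\in\{X_k,\bar X_k,\hat X_k\}$ we then have $\|TZ-C\|^2\ge\|X^*-C\|^2-o(\lambda_k^q)$. For $s=O(\lambda_k)$, inequality (6) gives
$$\begin{aligned}\|T^sZ-Y_\delta\|^2&=(1-s)\|TZ-Y_\delta\|^2+s\|C-Y_\delta\|^2-s(1-s)\|TZ-C\|^2\\&\le\|Z-Y_\delta\|^2+M\delta^{2m}-s\big(c\delta-o(\lambda_k^q)\big).\end{aligned}$$
Fix a small $\eta>0$. For large $j$ take $\delta=\eta\lambda_j^q$, so that $\delta^{2m}=\eta^{2m-1}\lambda_j\delta$. Applying the estimate to the three evaluations in Algorithm 11 yields
$$\|X_{k+1}-Y_\delta\|^2\le\|X_k-Y_\delta\|^2-c\lambda_j\delta$$
whenever $k\ge j$ and $\lambda_k\ge\lambda_j/2$. By Condition 12, the number $N_j$ of such indices satisfies $\lambda_jN_j\to\infty$. But (7) gives $\|X_j-Y_\delta\|^2=O(\delta)$. Summing makes a squared norm negative, a contradiction. ∎

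## 5. Test Examples

We now construct the witnesses of Lemma 7. Vertices and their vectors share a name, $e_1,e_2,\dots$ are orthonormal, and always $e=e_3$. Put
$$\tau=(1-\cos\delta)^2\asymp\delta^4,\qquad\zeta=\sqrt{\tau/2},\qquad\xi=\sqrt{1-\zeta^2}.$$

**Test Example 1: an edge and a cycle.** For $K_2$, take $e_1$ and $\cos\delta\,e_1+\sin\delta\,e_3$. For $C_4$, following the idea of [10, Lemma 3.4], take
$$\bar v_1=\cos\delta\,e_1+e_2+\sin\delta\,e_3,\quad\bar v_2=e_1+\cos\delta\,e_2+\sin\delta\,e_3,\quad v_3=e_1,\quad v_4=e_2.$$
The only prescribed product that varies is $\langle\bar v_1,\bar v_2\rangle=2-\tau$. The data at $\delta=0$ force $\bar v_1=\bar v_2$, and then $\bar v_2-v_3-v_4=0$. The last combination has $e_3$-component $\sin\delta$, so the witness has order $4$.

Below we also add universal vertices, called hubs, orthogonal to $e_1,e_2,e_3$. We add to $\bar v_1,\bar v_2$ components that lie in the span of the hubs at $\delta=0$. Projecting orthogonally to the hubs shows that the same relation, corrected by a fixed combination of hubs, is still forced. Its $e_3$-component is unchanged.

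**Splitting a vertex.** Suppose that in a witness of order $4$ only the product on one edge $xy$ varies, by $\Delta=O(\delta^4)$. Let $N$ consist of $x$, $y$, and possibly other neighbors of $x$. Suppose a bounded vector $z=z^\delta$ is orthogonal to $N\setminus\{y\}$ and satisfies $|\langle z,y\rangle|\ge c\delta$. Add a vertex adjacent exactly to $N$, with vector
$$w=x-\frac{\Delta}{\langle z,y\rangle}\,z\qquad(w=x\text{ at }\delta=0).\tag{8}$$
Delete $xy$ and any other edges from $x$ to $N$ that we wish.

All edge products are now constant, and $\|w\|^2$ varies by $O(\delta^6)$. The data at $\delta=0$ force $w=x$, which restores the deleted constraints. So the new graph has a witness of order $6$. If $x,y$ are independent at $\delta=0$, we may take $N=\{x,y\}$, which subdivides the edge.

**Test Example 2: (F1).** Take $K_4$ on $a,b,f,g$, with $fg$ subdivided by $r$. Put $a=e_1$, $g=e_4$, and either
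$$b=e_2,\quad f=\xi e_1+e_2+\zeta e_4,\qquad\text{or}\qquad b=\frac{\zeta^2e_1+2\xi e_2}{1+\xi^2},\quad f=e_1+\xi e_2+\zeta e_4.$$
Let $r'\in\operatorname{span}(f,g)$ satisfy $\langle r',f\rangle=2$ and $\langle r',g\rangle=1$. Put $r=r'+\kappa e_3$, where $\kappa\ge0$ and
$$\kappa^2=3-\|r'\|^2=\frac{4\zeta-3\zeta^2}{2-\zeta^2}\asymp\delta^2.$$
The data at $\delta=0$ force $f=a+b$, then $\langle f,g\rangle=0$, and then $r-f-g=0$. Only the product on $af$ varies in the first case, and only that on $ab$ in the second, each by $O(\delta^4)$. Subdividing that edge gives the two graphs (F1).

**Test Example 3: (F2) and (F3).** Add the hub $h=e_4$ to the cycle, and put $v_1=\bar v_1+e_4$. With $v_2=\bar v_2$, only the product on $v_1v_2$ varies. Subdividing this edge gives (F2).

With
$$v_2=\bar v_2-(1-\tau)e_4+\sqrt{2\tau-\tau^2}\,e_5,$$
only the product on $hv_2$ varies, by $\tau$. Apply (8) with $x=h$, $y=v_2$, $z=e_3$, and $N\subseteq\{h,v_2,v_3,v_4\}$. Taking $h_1=h$ and $h_2=w$ gives every graph (F3).

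**Test Example 4: (F4) and (F5).** Use the hubs
$$h=e_4,\qquad h'=\frac{\zeta^2e_4+2\xi e_5}{1+\xi^2},$$
and put
$$v_1=\bar v_1+e_4+\xi e_5+\zeta e_6,\qquad v_2=\bar v_2-e_4-\xi e_5+\zeta e_6.$$
Only the product on $hh'$ varies, by $O(\delta^4)$. The vector $z=\xi e_3+\sin\delta\,e_5$ is orthogonal to $h,v_2,v_3,v_4$, and $\langle z,h'\rangle\asymp\delta$.

Apply (8) with $x=h$, $y=h'$, and $N\subseteq\{h,h',v_2,v_3,v_4\}$, deleting only $hh'$. This gives every graph (F4) in which $J$ has a $4$-hole.

For $J=C_5$, take $N=\{h,h',v_3,v_4\}$, add $v_3$ to the vector (8), and delete both $hh'$ and $v_3v_4$. Again only $\|w\|^2$ varies, by $O(\delta^6)$. The triangle $h,v_3,w$ forces $w=h+v_3$, which restores both deleted constraints.

For (F5), add a third hub $h''=e_7$. Replace $v_1$ by $v_1+e_7$, and $z$ by $z-2\xi\sin\delta\,e_7$. Now $z$ is also orthogonal to $v_1$. Apply (8) with $N=\{h,h',v_1,v_2,v_3,v_4\}$, deleting only $hh'$. The nonedges are $hh'$, $wh''$, $v_1v_3$, and $v_2v_4$, so the graph is $K_{2,2,2,2}$. This completes the proof of Lemma 7.

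## 6. Conclusions

The graphs of singularity degree at most two are described both by sixteen forbidden induced minors and by an explicit decomposition. For regular boxes whose pattern has an edge and an isolated vertex, and under Condition 12, the worst-case feasibility order of the PRH method is exactly $1/3$ on chordal patterns, exactly $1/7$ on the other patterns of the class, and at most $1/11$ outside it. No choice of prediction or relaxation weights within Condition 12 improves these orders.

We do not claim that the norm exponents $1/6$ and $1/14$ are sharp. Boxes that are not regular, and the exact orders outside the class, remain to be studied.
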